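\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Finite-Data Error Bound\\ for Extended Dynamic Mode Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended Dynamic Mode Decomposition (EDMD) estimates a finite section of the Koopman operator from observed transitions. Fassler, Morris, Bramburger and Brugiapaglia recently bounded the mean squared error of truncated EDMD under independent sampling. Their proof invokes least-squares theory that rests on the matrix Chernoff inequality. We give a one-page proof from first principles, in which matrix concentration theory is replaced by a term-by-term estimate of the exponential series. For deterministic dynamics we obtain exactly the stated bound. For stochastic dynamics the same proof gives an additional variance term, and we show that this term is necessary.
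\end{abstract}

\section{Introduction}

A nonlinear system on a state space $\X$ can be studied through the evolution of functions $\varphi:\X\to\mathbb{C}$. Over a time step $\tau$, this evolution is given by the linear \textit{Koopman operator} $\K^\tau[\varphi](\x)=\E[\varphi(\x_{t+\tau})\mid \x_t=\x]$. EDMD~\cite{WKR} fits a matrix to this operator from $n$ observed transitions and a dictionary of $m$ functions. Its large-data limit is studied in~\cite{KM}, and estimates for finite $n$ appear in~\cite{Nuske,Philipp,ZZ}. The main theorem of Fassler, Morris, Bramburger and Brugiapaglia~\cite[Theorem~1]{FMBB} gives an explicit bound at the Monte Carlo rate once $n\gtrsim\kappa\log m$, where $\kappa$ is the supremum of the sum of the squared moduli of the orthonormal dictionary functions.

The proof sketched in~\cite{FMBB} splits EDMD into scalar problems and applies~\cite[Chapter~5]{ABW} to each. (Details are deferred to the thesis~\cite{Fassler}, which we have not consulted.) The underlying argument is that of Cohen, Davenport and Leviatan~\cite{CDL}, which is the closest earlier work and the simplest earlier route known to us. Its one difficult ingredient is a lower bound on the empirical Gram matrix. This is supplied by the matrix Chernoff inequality, proved with the Golden--Thompson inequality in~\cite{AW} and with Lieb's concavity theorem in~\cite{Tropp12}.

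More elementary approaches to matrix concentration exist, but each takes several stages. The one in~\cite{MJCFT} combines exchangeable pairs, a mean value trace inequality and a differential inequality. The one in~\cite{Tropp15} combines symmetrization, a trace inequality and a matrix Khintchine inequality. Concentration in the Frobenius norm, as in~\cite{Philipp}, avoids these tools but leads to a sample size quadratic in $\kappa$.

\medskip
\noindent\textbf{Main Contributions:} In Theorem~\ref{thm:main} we prove the bound of~\cite{FMBB} with none of this machinery. We attach to each sample a contraction whose mean is a multiple of the identity. In any product of these contractions, a factor that occurs only once averages to a scalar, wherever it stands, and all other factors have norm at most one. Summing this estimate over the exponential series controls the Gram matrix. This is Step~1 of the proof, and it is our contribution. Steps~2 and~3 are the argument of~\cite[Theorems~2 and~3]{CDL} in matrix form, with the truncation used in~\cite{FMBB}. We also correct the statement for stochastic systems. In Theorem~\ref{thm:fast} we record that Step~1 gives the super-polynomial rate of~\cite{FMBB} for deterministic systems as well.

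\section{An elementary proof of the Monte Carlo rate}\label{sec:mc}

This section states and proves the main result, in the notation of~\cite{FMBB}. Let $\rho$ be a probability measure on $\X\subseteq\mathbb{R}^d$ and let $\tau>0$. Draw $\x\sim\rho$, and let $\y$ be the state reached from $\x$ after time $\tau$. Time may be discrete or continuous, and the transition may be random. The data $(\x^{(i)},\y^{(i)})$, $i=1,\dots,n$, are independent copies of $(\x,\y)$.

The dictionaries $\vec\psi=(\psi_1,\dots,\psi_m)$ and $\vec\phi=(\phi_1,\dots,\phi_l)$ are column vectors of complex-valued functions. The $\psi_i$ are orthonormal in $L^2_\rho=L^2_\rho(\X)$, and $\E|\phi_j(\y)|^2<\infty$. For deterministic dynamics, the latter condition just says that $\K^\tau[\phi_j]\in L^2_\rho$. The EDMD matrix $K_{mn}^\tau$ is any measurably chosen solution of
\begin{equation}\label{eq:edmd}
\min_{K\in\mathbb{C}^{l\times m}}\ \sum_{i=1}^n\bigl\|\vec\phi(\y^{(i)})-K\vec\psi(\x^{(i)})\bigr\|_2^2 .
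\end{equation}
By the normal equations and the law of large numbers, its limit as $n\to\infty$ is
\[
K_m^\tau=\E\bigl[\vec\phi(\y)\vec\psi(\x)^*\bigr].
\]
Write $\K_{mn}^\tau[\phi_j]$ and $\K_m^\tau[\phi_j]$ for the $j$th entries of $K_{mn}^\tau\vec\psi$ and $K_m^\tau\vec\psi$. The second is the orthogonal projection of $\K^\tau[\phi_j]$ onto the span of $\vec\psi$. Finally, set
\[
w=\sum_{i=1}^m|\psi_i|^2,\qquad
\kappa=\|w\|_{L^\infty},\qquad
\Sigma=\sum_{j=1}^l\E\bigl[w(\x)\operatorname{Var}(\phi_j(\y)\mid\x)\bigr].
\]
We assume $\kappa<\infty$, since otherwise no sample size meets the hypothesis below. Note that $\kappa\ge\E w(\x)=m\ge1$, and that \textit{$\Sigma=0$ for deterministic dynamics}.

\begin{theorem}[Monte Carlo rate for truncated EDMD]\label{thm:main}
Let $0<\delta,\epsilon<1$, and let $L_j>0$ satisfy $\|\K_m^\tau[\phi_j]\|_{L^2_\rho}\le L_j$. Put $\widetilde K_{mn}^\tau=AK_{mn}^\tau$, where $A$ is diagonal with $A_{jj}=\min\{1,L_j/\|\K_{mn}^\tau[\phi_j]\|_{L^2_\rho}\}$ and $L_j/0=\infty$. If
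\[
n\ge c_\delta\,\kappa\log(m/\epsilon),\qquad c_\delta=4/\delta^2,
\]
then
\begin{equation}\label{eq:main}
\E\|\widetilde K_{mn}^\tau-K_m^\tau\|_F^2
\le\frac{1}{n(1-\delta)^2}\Biggl(\|w\|_{L^2_\rho}\sum_{j=1}^l\bigl\|(\K^\tau[\phi_j]-\K_m^\tau[\phi_j])^2\bigr\|_{L^2_\rho}+\Sigma\Biggr)
+4\epsilon\sum_{j=1}^lL_j^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $v_i=\vec\psi(\x^{(i)})$, so that $\E v_iv_i^*=I$ and $\|v_i\|_2^2\le\kappa$ almost surely. Let $G=\frac1n\sum_{i=1}^n v_iv_i^*$, and let $\Omega$ be the event $\lambda_{\min}(G)\ge1-\delta$.

\medskip
\textbf{Step 1: Show that $\Prob(\Omega^c)\le\epsilon$.} The matrices $Q_i=I-v_iv_i^*/\kappa$ are independent, have spectral norm at most $1$, and have mean $qI$, where $q=1-1/\kappa\ge0$.

Consider a product $W=Q_{i_1}\cdots Q_{i_k}$ in which $s$ of the indices occur exactly once. Averaging over those $s$ samples, with the others fixed, replaces each of the corresponding factors by $qI$. What remains is $q^s$ times an $m\times m$ matrix of norm at most $1$. Hence
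\[
|\E\tr W|\le m\,q^s .
\]

For $\theta>0$, expand $e^{\theta(Q_1+\dots+Q_n)}$ into such products. Each product of length $k$ has coefficient $\theta^k/k!$, and $k!/(k_1!\cdots k_n!)$ of them use the indices $1,\dots,n$ with multiplicities $k_1,\dots,k_n$. Since $|\tr W|\le m$, we may take expectations term by term:
\[
\E\tr e^{\theta(Q_1+\dots+Q_n)}
\le m\sum_{k_1,\dots,k_n\ge0}q^{\#\{i\,:\,k_i=1\}}\prod_{i=1}^n\frac{\theta^{k_i}}{k_i!}
=m\Bigl(1+q\theta+\frac{\theta^2}{2!}+\frac{\theta^3}{3!}+\cdots\Bigr)^n
=m\Bigl(e^\theta-\frac\theta\kappa\Bigr)^n .
\]
Now $Q_1+\dots+Q_n=nI-nG/\kappa$. Dividing by $e^{n\theta}$ and using $1-a\le e^{-a}$ twice gives
\[
\E\tr e^{-n\theta G/\kappa}\le m\bigl(1-\theta e^{-\theta}/\kappa\bigr)^n\le m\,e^{-n\theta(1-\theta)/\kappa}.
\]
This trace is always positive, and on $\Omega^c$ it exceeds $e^{-n\theta(1-\delta)/\kappa}$. Markov's inequality with $\theta=\delta/2$ yields
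\begin{equation}\label{eq:gram}
\Prob(\Omega^c)\le m\,e^{-n\theta(\delta-\theta)/\kappa}=m\,e^{-n\delta^2/(4\kappa)}\le\epsilon .
\end{equation}

\textbf{Step 2: Bound the error on $\Omega$.} Let $r_i=\vec\phi(\y^{(i)})-K_m^\tau v_i$. The normal equations of~\eqref{eq:edmd} read
\begin{equation}\label{eq:normal}
(K_{mn}^\tau-K_m^\tau)\,G=\frac1n\sum_{i=1}^n r_iv_i^* .
\end{equation}
The summands are independent, and they have mean zero by the formula for $K_m^\tau$. The right side therefore has mean squared Frobenius norm $V/n$, where $V=\E[\|v_1\|_2^2\|r_1\|_2^2]$. On $\Omega$ we have $\|G^{-1}\|\le(1-\delta)^{-1}$, so
\begin{equation}\label{eq:good}
\E\bigl[\mathbf 1_\Omega\|K_{mn}^\tau-K_m^\tau\|_F^2\bigr]\le\frac{V}{n(1-\delta)^2}.
\end{equation}
Put $e_j=\K^\tau[\phi_j]-\K_m^\tau[\phi_j]$. Given $\x^{(1)}=\x$, the $j$th entry of $r_1$ has mean $e_j(\x)$ and variance $\operatorname{Var}(\phi_j(\y)\mid\x)$. Thus, by the Cauchy--Schwarz inequality,
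\begin{equation}\label{eq:V}
V=\sum_{j=1}^l\int_\X w\,|e_j|^2\,d\rho+\Sigma\le\|w\|_{L^2_\rho}\sum_{j=1}^l\|e_j^2\|_{L^2_\rho}+\Sigma .
\end{equation}

\textbf{Step 3: Truncate.} By orthonormality, row $j$ of $\widetilde K_{mn}^\tau$ is the projection of row $j$ of $K_{mn}^\tau$ onto the Euclidean ball of radius $L_j$ about the origin, and this ball contains row $j$ of $K_m^\tau$. Truncation therefore does not increase the error in that row, and leaves it at most $2L_j$. Hence
\[
\|\widetilde K_{mn}^\tau-K_m^\tau\|_F^2\le\mathbf 1_\Omega\|K_{mn}^\tau-K_m^\tau\|_F^2+\mathbf 1_{\Omega^c}\cdot4\sum_{j=1}^lL_j^2 .
\]
Taking expectations and applying \eqref{eq:gram}, \eqref{eq:good} and \eqref{eq:V} proves~\eqref{eq:main}.
\end{proof}

When $\Sigma=0$, inequality~\eqref{eq:main} is that of~\cite[Theorem~1]{FMBB}, with $\psi_i^2$ read as $|\psi_i|^2$ for complex dictionaries. The constant $c_\delta$ is left unspecified there, and the inequality is asserted with probability at least $1-l\epsilon$. Both sides are non-random, so that qualifier can be dropped. If it is meant as conditioning on a likely event, the claim also follows, with $\Prob(\Omega)\ge1-\epsilon$. Indeed, $Y=\|\widetilde K_{mn}^\tau-K_m^\tau\|_F^2$ satisfies
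\[
\E[Y\mid\Omega]=\E[\mathbf 1_\Omega Y]+\Prob(\Omega^c)\,\E[Y\mid\Omega]\le\frac{V}{n(1-\delta)^2}+4\epsilon\sum_{j=1}^lL_j^2 .
\]

The statement in~\cite{FMBB} omits $\Sigma$ for stochastic systems too. With $c_\delta$ independent of $\epsilon$, as it is used there, that version is false. A counterexample is the stochastic logistic map from the same paper, $y=\mu x^2-1$ with $\mu\sim\mathrm{Unif}(0,2)$. Let $\rho$ be uniform on $[-1,1]$, let $\vec\psi$ consist of the orthonormal Legendre polynomials of degree at most $2$, and take $l=1$, $\phi_1(x)=x$ and $L_1=1$. Then $\K^\tau[\phi_1]=x^2-1$ lies in the span of $\vec\psi$, so $e_1=0$. Without $\Sigma$, the choice $\epsilon=3e^{-n/(c_\delta\kappa)}$ would force $\E Y$ to decay exponentially in $n$.

However, $\operatorname{Var}(y\mid x)=x^4/3$, so $\Sigma>0$. Almost surely $G\to I$, and the truncation is eventually inactive because $\|x^2-1\|_{L^2_\rho}<1$. By~\eqref{eq:normal} and the central limit theorem, $\sqrt n\,(\widetilde K_{mn}^\tau-K_m^\tau)$ converges in law to a Gaussian vector with mean squared norm $\Sigma$. Fatou's lemma gives
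\[
\liminf_{n\to\infty}\,n\,\E Y\ge\Sigma>0 .
\]
Conditioning on events whose probability tends to one does not change the limit law. So under either reading the added term is necessary, and it is sharp up to the factor $(1-\delta)^{-2}$.

If instead $c_\delta$ may depend on $\epsilon$ and on the system, then the inequality without $\Sigma$ follows from Theorem~\ref{thm:main} for stochastic systems as well. Apply the theorem with $\epsilon/2$, and take $n$ so large that also $\Sigma/(n(1-\delta)^2)\le2\epsilon\sum_jL_j^2$.

\section{Recovering the super-polynomial rate}

This section shows that~\eqref{eq:gram} also yields the faster rate of~\cite[Theorem~2]{FMBB} for deterministic dynamics. The deduction is a standard one in polynomial least squares; compare~\cite{ABW,CDL}. For $\vec\rho\in(1,\infty)^N$, the \textit{Bernstein polyellipse} $\mathcal E_{\vec\rho}$ is the product of the sets $\{(z+z^{-1})/2:1\le|z|\le\rho_k\}$. We display a factor $M_j$ that is not written in~\cite{FMBB}. Some such normalization is needed, because the error scales linearly with $\phi_j$.

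\begin{theorem}[Super-polynomial rate for holomorphic dynamics]\label{thm:fast}
Let the dynamics be deterministic, let $\rho$ be the uniform or Chebyshev measure on $[-1,1]^N$, and let $\{\psi_\nu\}_{\nu\in\mathbb N_0^N}$ be the corresponding orthonormal tensor polynomials. Let $0<\epsilon,p<1$, $n\ge3$ and $u=n/\log(n/\epsilon)$. There is a set $S\subset\mathbb N_0^N$ with $|S|\le\lceil u\rceil$ such that the following holds with probability at least $1-\epsilon$. EDMD with the dictionary $\{\psi_\nu\}_{\nu\in S}$ has a unique solution, and
\[
\|\K_{mn}^\tau[\phi_j]-\K^\tau[\phi_j]\|_{L^2_\rho}\le C(\vec\rho,p)\,M_j\,u^{\frac12-\frac1p}
\]
for every $j$ such that $\K^\tau[\phi_j]$ extends holomorphically to $\mathcal E_{\vec\rho}$ with modulus at most $M_j$.
\end{theorem}

\begin{proof}
Take $S=\{0,\dots,D-1\}^N$ with $D=\max\{1,\lfloor(u/16)^{1/(2N)}\rfloor\}$. In both families the univariate polynomial of degree $k$ is bounded by $\sqrt{2k+1}$, so $m\le\kappa\le D^{2N}$. If $D=1$, then $m=1$ and $G=1$. Otherwise $m\le\kappa\le u/16\le n$, so $n\ge16\kappa\log(m/\epsilon)$ and~\eqref{eq:gram} applies with $\delta=1/2$. In either case $|S|\le\lceil u\rceil$, and $\lambda_{\min}(G)\ge1/2$ with probability at least $1-\epsilon$. On this event the solution is unique.

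Let $f=\K^\tau[\phi_j]$, and let $g$ lie in the span of the dictionary. The function $\K_{mn}^\tau[\phi_j]-g$ is the least-squares fit to $f-g$, so its root mean square over the samples is at most $\|f-g\|_{L^\infty}$. Since $\lambda_{\min}(G)\ge1/2$, the triangle inequality gives
\[
\|\K_{mn}^\tau[\phi_j]-f\|_{L^2_\rho}\le(1+\sqrt2)\,\|f-g\|_{L^\infty}.
\]
Let $R=\min_k\rho_k$. After the substitution $x_k=(z_k+z_k^{-1})/2$, Cauchy's estimates give the Chebyshev expansion $f=\sum_\nu a_\nu T_\nu$, where $|T_\nu|\le1$ and $|a_\nu|\le2^NM_jR^{-(\nu_1+\dots+\nu_N)}$. For $g=\sum_{\nu\in S}a_\nu T_\nu$ we obtain
\[
\|f-g\|_{L^\infty}\le N2^N(1-R^{-1})^{-N}M_jR^{-D}.
\]
Finally, $D\ge\frac12(u/16)^{1/(2N)}$, so $u^{\frac1p-\frac12}R^{-D}$ is bounded over $u>0$.
\end{proof}

\section{Discussion}

We have proved the finite-data bound for EDMD using the exponential series, a variance computation, and the inequalities of Markov and Cauchy--Schwarz. General matrix concentration can be avoided for two reasons. Only the smallest eigenvalue of $G$ matters, which lets us pass to the contractions $Q_i$. Their means are scalar, so the order of the factors in a product plays no role in the estimate.

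Inequality~\eqref{eq:gram} itself is not new. The matrix Chernoff inequality~\cite{Tropp12} allows the constant $c_\delta=(\delta+(1-\delta)\log(1-\delta))^{-1}$, which is smaller than ours by a factor between $2$ and $4$. It also controls the largest eigenvalue, which Step~1 does not. The statement of~\cite[Theorem~1]{FMBB} requires neither refinement.

Several ideas in Step~1 have earlier sources. Applying Markov's inequality to a trace exponential is due to Ahlswede and Winter~\cite{AW}. Expanding a trace and singling out the indices that occur once is the classical moment method, used for example by Alon and Roichman~\cite{AR}. Scalar Chernoff bounds have been proved by expanding powers of a sum; see~\cite{HH} and its references. The $Q_i$ are iteration matrices of the kind used in the randomized Kaczmarz method~\cite{SV}. We are not aware of an earlier proof of~\eqref{eq:gram} that combines these ideas as above.

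\end{document}
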